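# OPTIMAL CONTROL OF PERTURBED MARKOV CHAINS: A PROOF BY SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a Markov chain with finitely many states and controls. Its transition matrices $m^u(\varepsilon)$, costs $c^u(\varepsilon)$ and discount rate $\lambda(\varepsilon)>0$ are polynomials in a small parameter $\varepsilon>0$, and $c^u=O(\lambda)$. Quadrat showed that the solution of

$$\min_u\,[m^u(\varepsilon)w+c^u(\varepsilon)]=(1+\lambda(\varepsilon))\,w$$

has an expansion in $\varepsilon$, that this expansion is the only solution of a lexicographic dynamic programming equation, and that a lexicographic Howard algorithm finds it. We prove this theorem by solving for one unknown and substituting, once per state. The proof needs no classification of states, spectral theory, determinant or fixed point theorem. We also recover the recursive computation of the coefficients, and a separate degree count bounds the number of coefficients that the algorithm must compare.

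## PLAN

1) Introduction
2) Notation and statement of the problem
3) Review of power series
4) Elimination of the states
5) Perturbed chains without control
6) Perturbed chains with control

## 1. - INTRODUCTION

Transitions of small probability decide the behaviour of a Markov chain over long horizons. When these probabilities and the discount rate vanish together, the dynamic programming equation degenerates, and it is not obvious that the optimal cost can be expanded in the small parameter.

Miller and Veinott [13] treated an unperturbed chain with a small discount rate, and Delebecque and Quadrat [6] treated two time scales. The result for any number of time scales is Theorem 2 of Quadrat [14]. Its proof combines the repeated aggregation of recurrent classes of Delebecque [5], the implicit systems of Bernhard [3] and the policy iteration of Howard [11].

The shortest other route we know adapts the rational function argument of Blackwell [4]. In its ordered field form, which goes back to Jeroslow [12], that method was applied to small discount rates by Hordijk, Dekker and Kallenberg [10] and to perturbed average cost problems by Altman, Avrachenkov and Filar [2]. To reach Quadrat's theorem in this way one establishes:

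- the invertibility and positivity of the resolvent of each policy;
- the existence of an optimal policy, by a contraction argument or by policy iteration;
- the rationality of the cost of a policy, by linear algebra over a field of fractions;
- a bound which excludes a pole at $0$;
- uniqueness among all formal series, including the divergent ones.

Here one lemma replaces these five steps. The equation says that each unknown is a minimum of convex combinations, and this form survives the elimination of an unknown. When all the unknowns have been eliminated, the equation has become a formula for its solution. The formula is the same for real numbers and for power series, which gives existence, uniqueness and the expansion at once. Its weights are nonnegative, which gives the convergence of the algorithm by Howard's usual argument.

Elimination itself is an old idea. For Markov chains it is the state reduction of Grassmann, Taksar and Heyman [7], which Sonin [16] used for optimal stopping and Silvestrov and Silvestrov [15] used for expansions of uncontrolled perturbed processes. The closest precedents of our lemma are the elimination of states in decision processes by Hahn and Hartmanns [9] and the Gauss elimination for real min-max equations of Groote and Willemse [8]. Our contribution is to run it on the nonlinear equation with power series as weights, where convexity makes every division legitimate. No result of the cited papers is used below.

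## 2. - NOTATION AND STATEMENT OF THE PROBLEM

**2.1. -** The state space is $\mathcal X=\{1,\dots,n\}$, and the control set $\mathcal U$ is finite and nonempty. The $n\times n$ matrices $m^u$, the vectors $c^u$ and the scalar $\lambda$ are real polynomials in $\varepsilon$. The valuation $v(a)$ of a series $a=\sum_{k\ge0} a_k\varepsilon^k$ is the index of its first nonzero coefficient, with $v(0)=\infty$. "For small $\varepsilon$" means for all $\varepsilon$ in some interval $(0,\varepsilon_0)$. We assume throughout:

- **(A1)** for small $\varepsilon$, each $m^u(\varepsilon)$ is a stochastic matrix and $\lambda(\varepsilon)>0$;
- **(A2)** $v(c^u_x)\ge\ell:=v(\lambda)$ for all $x$ and $u$.

This includes the setting of [14], where $m^u$ has degree one and the costs are positive.

**2.2. -** The Hamiltonian is

$$h^u(w,\varepsilon)=m^u(\varepsilon)w-(1+\lambda(\varepsilon))w+c^u(\varepsilon),$$

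and the optimal cost $w^{*\varepsilon}\in\mathbb R^n$ is the solution of the dynamic programming equation

$$\min_u h^u_x(w,\varepsilon)=0,\qquad x\in\mathcal X. \tag{2.1}$$

Its existence and uniqueness for small $\varepsilon$ will come out of the proof.

**2.3. -** We identify a real sequence $(a_0,a_1,\dots)$ with the formal series $\sum a_k\varepsilon^k$. We write $a\succ b$ when the first nonzero coefficient of $a-b$ is positive. This is the lexicographic order, and minima of series are taken for it. Vectors are compared entry by entry.

For a vector $W$ of formal series, put

$$H^u(W)=m^uW-(1+\lambda)W+c^u.$$

Its coefficient sequence is the one written $(M^u-I-\Lambda)W+C^u$ in [14]. The lexicographic dynamic programming equation is

$$\min_u H^u_x(W)=0,\qquad x\in\mathcal X. \tag{2.2}$$

A policy is a map $s:\mathcal X\to\mathcal U$. We write $H^s_x$ for $H^{s_x}_x$, and define $m^s$ and $c^s$ row by row in the same way.

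The problem is to show that (2.2) has exactly one solution, that this solution is the expansion of $w^{*\varepsilon}$, and that policy iteration computes it.

## 3. - REVIEW OF POWER SERIES

The order $\succ$ is total, and sums and products of positive series are positive. Two rules for finite minima therefore hold for series as they do for real numbers:

$$\min_j\theta_ja_j=0\iff\min_j a_j=0\qquad\text{if all the }\theta_j\text{ are positive}, \tag{3.1}$$

$$p\,\min_j a_j+r=\min_j\,(pa_j+r)\qquad\text{if }p\text{ is nonnegative}. \tag{3.2}$$

Both sides of (3.1) say that no $a_j$ is negative and that one of them is zero.

A series is *convergent* if its radius of convergence is positive. We need two facts about convergent series $a$ and $b$.

**Sign.** For small $\varepsilon$, the number $a(\varepsilon)$ has the sign of the first nonzero coefficient of $a$. So, among finitely many convergent series, the lexicographically least one has the least sum for small $\varepsilon$.

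**Division.** If $b\ne0$ and $v(a)\ge v(b)$, then $a/b$ is a convergent series, as one sees by cancelling $\varepsilon^{v(b)}$. The condition on valuations holds whenever $0\preceq a\preceq b$, since otherwise $b-a$ would begin with a negative coefficient.

In particular, (A1) gives $\lambda\succ0$, $m^u_{xy}\succeq0$ and $\sum_ym^u_{xy}=1$ as series, and (A2) shows that each $c^u_x/\lambda$ is a convergent series.

## 4. - ELIMINATION OF THE STATES

Put $g^u_x=c^u_x/\lambda$. After division by $1+\lambda$, both (2.1) and (2.2) read

$$w_x=\min_u\Big[\frac{\lambda}{1+\lambda}\,g^u_x+\sum_y\frac{m^u_{xy}}{1+\lambda}\,w_y\Big],\qquad x\in\mathcal X. \tag{4.1}$$

Now regard the $w_y$ and the $g^u_y$ as symbols. Call a linear combination of these symbols a *mean* if:

- its weights are convergent series $\succeq0$ with sum $1$;
- at least one symbol $g^u_y$ has a nonzero weight.

Each bracket in (4.1) is a mean.

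**Lemma.** *There are finite nonempty sets $\Pi_x$ of means, involving only the symbols $g$, such that (4.1) is equivalent to*

$$w_x=\min_{\pi\in\Pi_x}\pi(g),\qquad x\in\mathcal X. \tag{4.2}$$

*The equivalence holds when the symbols are given arbitrary formal series as values. For small $\varepsilon$, it also holds when they are given real values and the weights are evaluated at $\varepsilon$. If there is only one control, each $\Pi_x$ has one element.*

**Proof.** Take any system $w_x=\min_{f\in F_x}f$, $x\in\mathcal X$, in which the $F_x$ are finite nonempty sets of means. Fix a state $z$. We remove $w_z$ from all the right-hand sides.

*Solve.* For $f\in F_z$, let $\theta_f$ be the total weight of the symbols other than $w_z$. Since some $g$ has a nonzero weight, $\theta_f\succ0$. The weights of these symbols lie between $0$ and $\theta_f$, so they can be divided by $\theta_f$. This gives

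$$f-w_z=\theta_f\,(f'-w_z),$$

where $f'$ is a mean without $w_z$. By (3.1), the equation of the state $z$ is equivalent to

$$w_z=\min_{f\in F_z}f'.$$

*Substitute.* Keep this equation, and insert it in the others. By (3.2), a mean $pw_z+r$, where $r$ collects the other terms, becomes $\min_{f\in F_z}(pf'+r)$. Each $pf'+r$ is a mean: its weights are convergent and nonnegative, their sum is $1$, and the weights of the $g$ have not decreased.

The new system is equivalent to the old one and has the same form. Its right-hand sides contain neither $w_z$ nor any unknown removed earlier, and sets with one element still have one element. Taking $z=1,\dots,n$ in turn leads from (4.1) to (4.2).

Only finitely many weights have occurred. For small $\varepsilon$ they all converge and keep their signs, so the same steps are valid for real numbers. ∎

The sets $\Pi_x$ can be very large. The algorithm of part 6 does not construct them.

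## 5. - PERTURBED CHAINS WITHOUT CONTROL

Suppose that there is one control, and put $A=(1+\lambda)I-m$, so that $H(V)=c-AV$. The lemma provides a matrix $\Pi$ of convergent series $\succeq0$ such that

$$AV=\lambda g\iff V=\Pi g$$

for all vectors of series $V$ and $g$, and likewise for real vectors when $\varepsilon$ is small. Thus $W=\Pi\,(c/\lambda)$ is the only solution of $H(W)=0$. Applied to $A(\lambda V)=\lambda(AV)$, the equivalence gives $\Pi A=\lambda I$. Since $H(V)=A(W-V)$, we obtain

$$\lambda\,(W-V)=\Pi\,H(V)\qquad\text{for every }V. \tag{5.1}$$

To compute $W$, choose a matrix polynomial $B=B_0+\dots+B_\ell\varepsilon^\ell$ with

$$BA\equiv\varepsilon^\ell I\pmod{\varepsilon^{\ell+1}}.$$

This is a finite system of real linear equations. It has a solution, namely the truncation of $\Pi/\lambda_\ell$. If $D\ge1$ bounds the degrees of $m$ and $\lambda$, then $BA=\varepsilon^\ell(I-\sum_{j=1}^DN_j\varepsilon^j)$ for some real matrices $N_j$. The coefficient of $\varepsilon^{k+ell}$ in $BAW=Bc$, that is, the one of index $k+\ell$, gives

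$$W_k=\sum_{j=1}^{D}N_jW_{k-j}+\sum_{j=0}^{\ell}B_jc_{k+\ell-j},\qquad k\ge0. \tag{5.2}$$

Here subscripts denote coefficients, and $W_k=0$ for $k<0$. We summarize.

**Theorem 1.** *Assume (A1), (A2) and a single control. The equation $H(W)=0$ has exactly one solution in formal series. This solution is convergent, its sum is the cost of the chain for small $\varepsilon$, and its coefficients are given by the recursion (5.2).*

**Remark.** For $\deg m\le1$ and $\lambda=\mu\varepsilon^\ell$ with $\ell\ge1$, Quadrat computes $W$ by an implicit system [14, (4.34)]. We do not need that system, but it is quickly justified. Let $\sigma y=(y-y(0))/\varepsilon$, and let $[\,\cdot\,]_{<\ell}$ keep the terms of degree less than $\ell$. With its state written as a vector polynomial $y_k$ of degree at most $\ell$, the system is

$$Ay_k\equiv[A\,\sigma y_{k-1}]_{<\ell}+\varepsilon^\ell c_{k+\ell}\pmod{\varepsilon^{\ell+1}},\qquad y_{-1}=0,$$

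and its output is $y_k(0)$.

Put $T_k=\sigma^kW$ and suppose that $A(\sigma y_{k-1}-T_k)\equiv0\pmod{\varepsilon^\ell}$. For $k=0$ this is (A2). Since $\deg A\le\ell$, the coefficient of $\varepsilon^\ell$ in $AT_k$ is $c_{k+\ell}$. So step $k$ says exactly that $A(y_k-T_k)\equiv0\pmod{\varepsilon^{\ell+1}}$, and the truncation of $T_k$ solves it. For any solution, multiplication by $\Pi$ gives $y_k(0)=W_k$. Then $\sigma y_k-T_{k+1}=(y_k-T_k)/\varepsilon$, and the supposition passes to $k+1$. Hence the system can always be continued, and its output is always $W$.

The description of $W_0$ by aggregated chains, also given in [5] and [14], is not part of the main theorem and is not reproved here.

## 6. - PERTURBED CHAINS WITH CONTROL

The lexicographic Howard algorithm starts from any policy $s$ and alternates two steps.

**Step 1.** Compute the solution $W^s$ of $H^s(W)=0$, by Theorem 1 applied to $m^s$ and $c^s$.

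**Step 2.** At each state $x$ where $\min_uH^u_x(W^s)\prec0$, replace $s_x$ by a minimizing control. Stop if there is no such state, and otherwise go back to Step 1.

The following is the main theorem of [14].

**Theorem 2.** *Assume (A1) and (A2).*

*(i) Equation (2.2) has exactly one solution $W^*$ in formal series. This solution is convergent, and for small $\varepsilon$ its sum is the unique solution $w^{*\varepsilon}$ of (2.1).*

*(ii) The successive vectors $W^s$ of the algorithm decrease lexicographically. The algorithm stops after finitely many steps with $W^s=W^*$, so its last policy is optimal for small $\varepsilon$.*

**Proof.** (i) Take $g^u_x=c^u_x/\lambda$ in the lemma. Equations (2.2) and, for small $\varepsilon$, (2.1) become respectively

$$W_x=\min_{\pi\in\Pi_x}\pi(g)\qquad\text{and}\qquad w_x=\min_{\pi\in\Pi_x}\pi(g)(\varepsilon).$$

Each therefore has exactly one solution. The $\pi(g)$ are finitely many convergent series, so the one which attains the first minimum also attains the second for small $\varepsilon$.

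(ii) Suppose that Step 2 changes $s$ into $t$. The entry $H^t_x(W^s)$ is negative where the control has changed and zero elsewhere. Formula (5.1) for the policy $t$, whose matrix we denote by $\Pi^t$, gives

$$\lambda\,(W^t-W^s)=\Pi^t\,H^t(W^s)\preceq0.$$

So $W^t\preceq W^s$. Moreover $W^t\ne W^s$, because $H^t(W^t)=0\ne H^t(W^s)$. No policy can therefore occur twice, and the algorithm stops. At that point $H^u_x(W^s)\succeq0$ for all $x$ and $u$, with equality for $u=s_x$. This is (2.2), so $W^s=W^*$. ∎

Step 2 compares infinite sequences, and we finish by showing that an initial segment decides each comparison. The argument extends to perturbed chains a degree count made for unperturbed ones by Allamigeon, Gaubert, Grand-Clément and Katz [1, Theorem 3.7].

**Theorem 3.** *Assume (A1) and (A2). Let $d\ge0$ bound the degrees of the $c^u$, and let $D\ge1$ bound those of $\lambda$ and the $m^u$. Step 2 is unchanged if it uses only the coefficients of $H^u_x(W^s)$ of index at most*

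$$\eta=d+(n-1)D.$$

**Proof.** We show that $\delta=H^u_x(W^s)-H^{u'}_x(W^s)$ is zero or has valuation at most $\eta$. The choice $u'=s_x$ covers the comparison with $0$.

Write $W=W^s$ and $A=(1+\lambda)I-m^s$. Put $z_1=\lambda W_1$ and $z_y=W_y-W_1$ for $y\ge2$. Every row of $A$ has sum $\lambda$. Hence $AW=c^s$ reads $\tilde Az=c^s$, where $\tilde A$ is $A$ with its first column replaced by ones.

The polynomial $\Delta=\det\tilde A$ has degree at most $(n-1)D$. It is nonzero, because $\lambda\Delta=\det A$ and $\Pi^sA=\lambda I$. By Cramer's rule, $\Delta z_y$ is a polynomial of degree at most $d+(n-2)D$ for $y\ge2$. The rows of $m^u-m^{u'}$ have sum zero, so

$$\delta=c^u_x-c^{u'}_x+\sum_{y\ge2}(m^u_{xy}-m^{u'}_{xy})\,z_y.$$

Thus $\Delta\delta$ is a polynomial of degree at most $\eta$. If $\delta\ne0$, then $v(\delta)\le v(\Delta\delta)\le\eta$. ∎

**Remark.** Theorem 3 of [14] keeps $d+(\ell+2)n$ terms. Its proof uses the implicit system, for which $\deg m^u\le1$ and $\lambda=\mu\varepsilon^\ell$. In that case we may take $D=\max(1,\ell)$, and our $\eta+1$ terms are fewer.

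For a general polynomial $\lambda$, no bound in terms of $d$, $\ell$ and $n$ alone is possible. Take $\lambda=\varepsilon+\varepsilon^N$ with $N\ge2$, and two states, the first absorbing with cost $0$. In the second state, control $a$ stays there at cost $\varepsilon$, while control $b$ costs $2\varepsilon$ and moves to the first state with probability $\varepsilon$. Under $b$,

$$W_2=\frac{2}{2+\varepsilon^{N-1}},\qquad H^a_2(W)=-\frac{\varepsilon^N}{2+\varepsilon^{N-1}}.$$

The improvement first appears at index $N$, although $n=2$ and $d=\ell=1$.
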